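\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short convergence proof for Smoothed Policy Iteration\\ in potential Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one short proof of the global convergence theorems of Tang and Song for their two Smoothed Policy Iteration algorithms. The setting is a second order potential Mean Field Game on the torus, with a uniformly convex Hamiltonian of quadratic growth, regular nonlocal couplings, a positive initial density and a sufficiently large bound on the controls. Every cluster point of the iterates solves the game, and the whole sequence converges when the couplings are monotone. The proof treats both algorithms as one relaxed greedy update, whose step may depend on time and state. A single duality identity, together with Lipschitz estimates in the supremum norm, shows that the Bellman residual tends to zero.
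\end{abstract}

\section{Introduction}

A Mean Field Game (MFG), in the sense of \cite{HMC,LL}, describes an equilibrium among a continuum of identical agents. We study the system
\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&-\partial_tu-\sigma\Delta u+H(x,\nabla u)=f[m(t)](x)&&\text{in }Q,\\
(ii)\quad&\partial_tm-\sigma\Delta m-\dv\big(mH_p(x,\nabla u)\big)=0&&\text{in }Q,\\
&m(0)=m_0,\qquad u(T)=g[m(T)]&&\text{in }\T^d,
\end{aligned}\right.
\end{equation}
where $\sigma>0$, $\T^d=\R^d/\mathbb Z^d$, $Q=[0,T]\times\T^d$, and the couplings $f,g$ derive from potentials. An agent who follows a policy $q(t,x)$ moves with drift $-q$ and pays the running cost $L(x,q)+f$, where $L$ is the convex conjugate of $H$. The Hamilton--Jacobi--Bellman (HJB) equation $(i)$ determines the value function $u$. The Fokker--Planck--Kolmogorov (FPK) equation $(ii)$ determines the density $m$ of agents who use the optimal policy $H_p(x,\nabla u)$.

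\textbf{Literature.} Policy iteration for MFGs, introduced by Cacace, Camilli and Goffi \cite{CCG}, solves only linear equations at each stage. Tang and Song \cite{TS} added an averaging step. Their algorithm \textbf{SPI1} averages the policies, and \textbf{SPI2} averages the densities and the fluxes. Their main results \cite[Theorems 3.5 and 3.9]{TS} say that, under the assumptions recalled in Section~\ref{sec:prelim}, the cluster points of either algorithm solve \eqref{MFG}, with convergence of the whole sequence in the monotone case. The two algorithms receive separate proofs. Each uses uniform Schauder bounds on the iterates, $O(1/n)$ bounds on their increments in H\"older norms, and a computation with the equation for the difference of consecutive value functions.

The underlying strategy comes from the analysis of Fictitious Play by Monderer and Shapley \cite{MS} and, for MFGs, by Cardaliaguet and Hadikhanloo \cite{CH}. The potential decreases up to a summable error, and the quantity that measures this decrease varies slowly. We keep this strategy. The closest later work is that of Camilli, Lauri\`ere and Tang \cite{CLT} on an analogue of \textbf{SPI1} for a one-dimensional Cournot model. They already work directly with the potential and with uniform bounds on the increments of constrained policies. Lavigne and Pfeiffer \cite{LP} analyze Fictitious Play as a conditional gradient method. Meynard \cite{Mey} applies the same strategy, with general learning rates, to Fictitious Play on open-loop controls when the costs are convex in state and control.

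We also borrow from Markov decision processes. The update in \textbf{SPI1} is that of the conservative policy iteration of Kakade and Langford \cite{KL}, and Lemma~\ref{lem:identity} is a mean field form of their performance difference lemma. The description of a mixture of occupation measures by a single Markov policy is classical \cite[Section 5.5]{Put}.

\textbf{Contributions.} We reprove both theorems of \cite{TS} under assumptions (A1)--(A3) below, with (A4) for convergence of the whole sequence, and with a large enough control bound $R$. Three observations shorten the argument.
\begin{itemize}
\item \textbf{SPI2} is \textbf{SPI1} with a step that depends on $(t,x)$. One descent argument therefore covers both, and the joint convexity of $mL(x,w/m)$ is not needed.
\item Testing the FPK equation of the new policy against the value of the old one gives the change in the potential in one step. The same identity gives uniqueness.
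\item Progress is measured by the integral of the Bellman residual, which is Lipschitz in the policy for the supremum norm. No Schauder estimate on the iterates or their increments is needed, nor any quantitative convexity inequality.
\end{itemize}
The only analytic results we quote are the maximum principle and the classical linear estimates in Proposition~\ref{prop:classical}. In particular, we use no existence theorem for \eqref{MFG}, Bernstein estimate or Harnack inequality. The proof allows any learning rates in $(0,1]$ that are square summable but not summable. It also does not require the constraint $|q|\le R$ to be inactive along the iteration (Remark~\ref{rem:compare}). We do not discuss the other topics of \cite{TS}: local couplings, local convergence to stable solutions, and discretization.

Section~\ref{sec:prelim} contains the assumptions and the duality identity. Subsection~\ref{sec:common} gives the common argument, which is applied to the two algorithms in Subsections~\ref{sec:spi1} and~\ref{sec:spi2}. The linear estimates are in the Appendix.

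\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Function spaces and data}

Fix $\alpha\in(0,1)$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_\alpha$ for the norm of the parabolic H\"older space $\cC^{\alpha/2,\alpha}(Q)$. A function $u$ is in $\cC^{0,1}(Q)$ if $u$ and $\nabla u$ are continuous, and in $W^{1,2}_r(Q)$ if $u,\nabla u,D^2u,\partial_tu\in L^r(Q)$. The set $\cP(\T^d)$ of probability measures carries the Wasserstein distance $\mathbf d_1$. It is compact, and $\mathbf d_1(m,m')\le C\|m-m'\|$ for continuous densities.

\begin{itemize}
\item[(A1)] $m_0\in\cP(\T^d)\cap\cC^{2+\alpha}(\T^d)$ and $m_0\ge\vartheta>0$.
\item[(A2)] $H\in\cC^2(\T^d\times\R^d)$, and for some $\bar C>0$ we have $\bar C^{-1}I\le H_{pp}\le\bar CI$ and $|H_{px}|\le\bar C(1+|p|)$.
\item[(A3)] The maps $f,g,\nabla_xg,D_x^2g$ are Lipschitz on $\T^d\times\cP(\T^d)$. There is $F:\cP(\T^d)\to\R$ with
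\[
F[m']-F[m]=\int_0^1\!\int_{\T^d}f[(1-s)m+sm']\,d(m'-m)\,ds ,
\]
and there is $G$ related to $g$ in the same way.
\item[(A4)] For all $m,m'\in\cP(\T^d)$, we have $\int_{\T^d}(f[m]-f[m'])\,d(m-m')\ge0$, and likewise for $g$.
\end{itemize}
These are the hypotheses of \cite{TS}, without the conditions on $H_{xx}$, $\nabla_xf$ and the measure derivatives of $f,g$, which we do not use. Assumptions (A1)--(A3) hold throughout, and (A4) only where stated.

By (A2), $H_p(x,\cdot)$ is a diffeomorphism of $\R^d$. The Lagrangian $L(x,a)=\sup_p\{a\cdot p-H(x,p)\}$ is thus $\cC^1$ and strictly convex in $a$, and $H_p(x,p)$ is the only maximizer of $a\mapsto a\cdot p-L(x,a)$ on $\R^d$. If $a=H_p(x,p)$, then $L_x(x,a)=-H_x(x,p)$ and $|p|\le C_0(1+|a|)$ for some $C_0$. Integrating (A2) in $p$ shows that $H$ and $H_x$ grow at most quadratically. Hence, after increasing $C_0$,
\begin{equation}\label{Lgrowth}
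L(x,a)\ge C_0^{-1}|a|^2-C_0,\qquad |L_x(x,a)|\le C_0(1+|a|^2).
\end{equation}

By a \emph{solution} of \eqref{MFG} we mean a pair $(u,m)$ in which $u$ solves $(i)$ classically and $m$ is a continuous flow of probability densities solving $(ii)$ weakly. Every classical solution qualifies, and Lemma~\ref{lem:fixed} gives more regularity for the solutions we obtain.

\subsection{Policies and the potential}

For $R>0$, the set of policies is
\[
\cK=\{q\in\cC^0(Q;\R^d):\ \|q\|\le R\},
\]
with the supremum norm. From now on $C$ is a constant depending on the data and on $R$, but not on the policies or the iteration index. To $q\in\cK$ we attach the solutions $m_q$ and $u_q$ of the linear problems
\begin{align}
\partial_tm_q-\sigma\Delta m_q-\dv(m_qq)&=0,& m_q(0)&=m_0,\label{mq}\\
-\partial_tu_q-\sigma\Delta u_q+q\cdot\nabla u_q&=L(x,q)+f[m_q(t)],& u_q(T)&=g[m_q(T)].\label{uq}
\end{align}
Here $u_q\in W^{1,2}_r(Q)$ for $d+2<r<\infty$, and $m_q$ is a continuous weak solution:
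\begin{equation}\label{weak}
\int_{\T^d}v(0)\,m_0=\int_Q\big(-\partial_tv-\sigma\Delta v+q\cdot\nabla v\big)\,m_q+\int_{\T^d}v(T)\,m_q(T)
\end{equation}
for all smooth $v$, and hence by density for all $v\in W^{1,2}_r(Q)$.

\begin{lemma}\label{lem:linear}
The functions $m_q,u_q$ exist and are unique, and $m_q(t)\in\cP(\T^d)$. For $q,q'\in\cK$,
\begin{gather*}
m_q\ge1/C,\qquad \|m_q\|_\alpha+\|u_q\|_\alpha+\|\nabla u_q\|_\alpha\le C,\\
\|m_q-m_{q'}\|+\|u_q-u_{q'}\|+\|\nabla u_q-\nabla u_{q'}\|\le C\|q-q'\|.
\end{gather*}
\end{lemma}
\begin{proof}
The claims about $m_q$ are Proposition~\ref{prop:FPK}. For $u_q$, apply Proposition~\ref{prop:classical}(b), with time reversed, to \eqref{uq} and to the equation for $u_q-u_{q'}$. The latter has drift $q$ and source
\[
L(x,q)-L(x,q')+f[m_q]-f[m_{q'}]-(q-q')\cdot\nabla u_{q'}.
\]
By (A3), the supremum norm of this source and the $\cC^2$ norm of the terminal value are at most $C\|q-q'\|$.
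\end{proof}

The potential is the bounded functional on $\cK$ given by
\[
J(q)=\int_Qm_qL(x,q)+\int_0^TF[m_q(t)]\,dt+G[m_q(T)].
\]
To compare two policies, we use the function on $Q$
\[
A(q,q')=L(x,q')-L(x,q)-(q'-q)\cdot\nabla u_q .
\]

\begin{lemma}\label{lem:identity}
Let $q,q'\in\cK$, and write $m=m_q$, $m'=m_{q'}$. Then
\begin{equation}\label{identity}
\int_Qm'A(q,q')=\int_Q\big(m'L(x,q')-mL(x,q)\big)+\int_Qf[m](m'-m)+\int_{\T^d}g[m(T)]\,(m'-m)(T).
\end{equation}
Consequently,
\begin{equation}\label{descent}
J(q')-J(q)\le\int_Qm'A(q,q')+C\|q'-q\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{uq}, $-\partial_tu_q-\sigma\Delta u_q+q'\cdot\nabla u_q=L(x,q')+f[m]-A(q,q')$. Taking $v=u_q$ in \eqref{weak} for the policy $q'$ gives
\[
\int_{\T^d}u_q(0)\,m_0=\int_Qm'\big(L(x,q')+f[m]-A(q,q')\big)+\int_{\T^d}g[m(T)]\,m'(T).
\]
The left side does not depend on $q'$. Subtracting the case $q'=q$ yields \eqref{identity}. By (A3), the last two terms of \eqref{identity} differ from the increments of $\int_0^TF\,dt$ and of $G$ by at most $C\|m'-m\|^2\le C\|q'-q\|^2$. This proves \eqref{descent}.
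\end{proof}

\subsection{The greedy policy and the residual}

Let $H^R(x,p)=\max_{|a|\le R}\{a\cdot p-L(x,a)\}$, a locally Lipschitz function. The maximizer $\beta(x,p)$ is unique, so it is continuous in $(x,p)$. For $q\in\cK$, define the greedy policy and the Bellman residual by
\[
B(q)=\beta(x,\nabla u_q),\qquad
\Gamma(q)=H^R(x,\nabla u_q)-q\cdot\nabla u_q+L(x,q)=-A(q,B(q)),
\]
and put $\rho(q)=\int_Q\Gamma(q)$. The function $\Gamma(q)$ is continuous and nonnegative, and it vanishes exactly where $q=B(q)$.

\begin{lemma}\label{lem:greedy}
The map $B:\cK\to\cK$ is continuous and its range is equicontinuous. The functional $\rho$ is Lipschitz on $\cK$, and $\rho(q)=0$ if and only if $q=B(q)$.
\end{lemma}
\begin{proof}
This follows from Lemma~\ref{lem:linear}, since on compact sets $\beta$ is uniformly continuous and $H^R$ and $L$ are Lipschitz.
\end{proof}

\section{Main results}

We fix learning rates with
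\begin{equation}\label{rates}
0<\gamma_n\le1,\qquad\sum_{n\ge0}\gamma_n=\infty,\qquad\sum_{n\ge0}\gamma_n^2<\infty .
\end{equation}
The algorithms of \cite{TS} correspond to $\gamma_n=2/(n+2)$. We run them without a stopping test. Cluster points always refer to uniform convergence.

\subsection{Relaxed greedy updates}\label{sec:common}

The following proposition is the core of the proof.

\begin{proposition}\label{prop:core}
Suppose that $\pi_n\in\cK$ and
\begin{equation}\label{scheme}
\pi_{n+1}=\pi_n+\theta_n\big(B(\pi_n)-\pi_n\big),
\end{equation}
where $\theta_n\in\cC^0(Q;[0,1])$ and $\gamma_n/C\le\theta_n\le C\gamma_n$. Then $\rho(\pi_n)\to0$. In particular, every cluster point of $\{\pi_n\}$ is a fixed point of $B$.
\end{proposition}
\begin{proof}
Write $\rho_n=\rho(\pi_n)$, and note that $\|\pi_{n+1}-\pi_n\|\le C\gamma_n$. At each point of $Q$, the expression $A(q,q')$ is convex in $q'$ and vanishes for $q'=q$. Therefore
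\[
A(\pi_n,\pi_{n+1})\le\theta_nA(\pi_n,B(\pi_n))=-\theta_n\Gamma(\pi_n).
\]
By \eqref{descent} and the lower bound on the densities,
\[
J(\pi_{n+1})-J(\pi_n)\le-C^{-1}\gamma_n\rho_n+C\gamma_n^2 .
\]
As $J$ is bounded, $\sum\gamma_n\rho_n<\infty$. As $\rho$ is Lipschitz, $|\rho_{n+1}-\rho_n|\le C\gamma_n$, so
\[
|\rho_{n+1}^2-\rho_n^2|\le C\gamma_n(2\rho_n+C\gamma_n).
\]
The right side is summable, and hence $\rho_n$ converges. Its limit is zero because $\sum\gamma_n\rho_n<\infty=\sum\gamma_n$. The last claim follows from Lemma~\ref{lem:greedy}.
\end{proof}

The final step is a form of a well-known lemma on sequences \cite{MS,AIS}, and passing to squares is a familiar device from stochastic gradient methods \cite{Bot}.

It remains to identify the fixed points. For this we need a gradient bound that does not depend on $R$. We use a PDE version of the usual comparison of two starting points under the same control (see, e.g., \cite{FS}).

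\begin{lemma}\label{lem:fixed}
There is $R_*$, depending only on the data, with the following property. If $R\ge R_*$ and $q=B(q)$, then $q=H_p(x,\nabla u_q)$ and $(u_q,m_q)$ solves \eqref{MFG}. Moreover $u_q\in\cC^{1+\alpha/2,2+\alpha}(Q)$, and $m_q\in W^{1,2}_r(Q)$ for all $r<\infty$. If $D^2H$ is locally H\"older continuous, then $m_q$ is a classical solution as well.
\end{lemma}
\begin{proof}
Write $(u,m)=(u_q,m_q)$. Since $q=B(q)$, equation \eqref{uq} becomes
\begin{equation}\label{HJBR}
-\partial_tu-\sigma\Delta u=f[m]-H^R(x,\nabla u),\qquad u(T)=g[m(T)].
\end{equation}
The source is in $\cC^{\alpha/2,\alpha}(Q)$ and the terminal value is in $\cC^{2+\alpha}(\T^d)$. Proposition~\ref{prop:classical}(c) gives $u\in\cC^{1+\alpha/2,2+\alpha}(Q)$.

The constants $k,\kappa,M$ below depend only on the data, and not on $R$ or $q$. By \eqref{Lgrowth} and (A3), we can choose $k$ so that
\[
\ell(t,x,a):=L(x,a)+f[m(t)](x)+k\ge1+C_0^{-1}|a|^2,\qquad\varphi:=g[m(T)]+k\ge1 .
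\]
By the same bounds, $\log\ell$ and $\log\varphi$ are $\kappa$-Lipschitz in $x$ for some $\kappa$. The function $v=u+k(1+T-t)$ satisfies $v(T)=\varphi$ and
\[
-\partial_tv-\sigma\Delta v+a\cdot\nabla v\le\ell(t,x,a)\quad\text{for all }|a|\le R,\quad\text{with equality for }a=q(t,x).
\]
Taking $a=0$, the maximum principle gives an upper bound $v\le M$. For $y\in\R^d$, let
\[
z(t,x)=v(t,x+y)-e^{\kappa|y|}v(t,x).
\]
Then $z(T)\le0$. Using $a=q(t,x)$ at both points $x+y$ and $x$, we find
\[
-\partial_tz-\sigma\Delta z+q\cdot\nabla z\le\ell(t,x+y,q(t,x))-e^{\kappa|y|}\ell(t,x,q(t,x))\le0 .
\]
Hence $z\le0$, and so $v(t,x+y)-v(t,x)\le(e^{\kappa|y|}-1)M$. Letting $y\to0$ gives $\|\nabla u\|\le\kappa M$.

Set $R_*=\max\{|H_p(x,p)|:x\in\T^d,\ |p|\le\kappa M\}$. For $R\ge R_*$, the unconstrained maximizer $H_p(x,\nabla u)$ is admissible. Thus $q=H_p(x,\nabla u)$ and $H^R(x,\nabla u)=H(x,\nabla u)$, so \eqref{HJBR} and \eqref{mq} form the system \eqref{MFG}.

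Finally, $\dv q$ is continuous, and it is H\"older continuous if $D^2H$ is locally so. The regularity of $m$ follows from uniqueness in \eqref{mq} and Proposition~\ref{prop:classical}(b),(c), applied with $b=-q$ and $c=-\dv q$.
\end{proof}

In our notation, the uniqueness argument of Lasry and Lions \cite{LL} reads as follows.

\begin{lemma}\label{lem:unique}
Under (A4), system \eqref{MFG} has at most one solution.
\end{lemma}
\begin{proof}
Let $(u,m)$ and $(u',m')$ be solutions, with policies $q=H_p(x,\nabla u)$ and $q'=H_p(x,\nabla u')$. Identity \eqref{identity} does not involve $R$, so we may assume $q,q'\in\cK$. Then $(u,m)=(u_q,m_q)$ and $(u',m')=(u_{q'},m_{q'})$. By optimality, $A(q,q')$ and $A(q',q)$ are nonnegative and vanish only where $q=q'$. Adding \eqref{identity} to the same identity with $q$ and $q'$ exchanged, and using (A4), we get
\[
\int_Q\big(m'A(q,q')+mA(q',q)\big)\le0 .
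\]
Since $m,m'>0$, it follows that $q=q'$.
\end{proof}

\subsection{Algorithm SPI1}\label{sec:spi1}

Choose $\bar q^{(0)}=q^{(0)}\in\cK$. For $n\ge0$, the algorithm performs four steps.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Density.} $m^{(n)}=m_{\bar q^{(n)}}$.
\item[\textbf{(ii)}] \textbf{Evaluation.} $u^{(n)}=u_{\bar q^{(n)}}$.
\item[\textbf{(iii)}] \textbf{Greedy update.} $q^{(n+1)}=\argmax_{|a|\le R}\{a\cdot\nabla u^{(n)}-L(x,a)\}$.
\item[\textbf{(iv)}] \textbf{Averaging.} $\bar q^{(n+1)}=(1-\gamma_n)\bar q^{(n)}+\gamma_nq^{(n+1)}$.
\end{itemize}

\begin{theorem}\label{thm:1}
Assume (A1)--(A3), \eqref{rates} and $R\ge R_*$. For every $q^{(0)}\in\cK$, the iterates of \textbf{SPI1} have the following properties.
\begin{itemize}
\item[(a)] The functions $u^{(n)},\nabla u^{(n)},m^{(n)}$ are bounded in $\cC^{\alpha/2,\alpha}(Q)$. In particular, they are equicontinuous and have cluster points.
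\item[(b)] Every cluster point of $\{(u^{(n)},m^{(n)})\}$ is a solution of \eqref{MFG}, with the regularity stated in Lemma~\ref{lem:fixed}.
\item[(c)] If (A4) also holds, then $(u^{(n)},m^{(n)})$ converges in $\cC^{0,1}(Q)\times\cC^0(Q)$ to the unique solution $(u,m)$ of \eqref{MFG}. The policies $q^{(n)}$ and $\bar q^{(n)}$ converge uniformly to $H_p(x,\nabla u)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is contained in Lemma~\ref{lem:linear}. The policies $\pi_n=\bar q^{(n)}$ satisfy \eqref{scheme} with $\theta_n=\gamma_n$. They are convex combinations of $q^{(0)}$ and elements of $B(\cK)$. Hence they are equicontinuous, and relatively compact in $\cK$.

Suppose that $(u^{(n)},m^{(n)})\to(u,m)$ along a subsequence. Along a further subsequence, $\pi_n\to q$ for some $q\in\cK$. Then $(u,m)=(u_q,m_q)$ by Lemma~\ref{lem:linear}, and $q=B(q)$ by Proposition~\ref{prop:core}. Lemma~\ref{lem:fixed} gives (b).

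Under (A4), the solution $(u,m)$ is unique by Lemma~\ref{lem:unique}. So $q=H_p(x,\nabla u)$ is the only cluster point of $\{\pi_n\}$, and $\pi_n\to q$. Part (c) follows from Lemma~\ref{lem:linear} and the continuity of $B$.
\end{proof}

\subsection{Algorithm SPI2}\label{sec:spi2}

Choose $q^{(0)}\in\cK$. For $n\ge0$, the algorithm performs five steps.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Density and flux.} $m^{(n)}=m_{q^{(n)}}$ and $w^{(n)}=m^{(n)}q^{(n)}$.
\item[\textbf{(ii)}] \textbf{Averaging.} $(\bar m^{(0)},\bar w^{(0)})=(m^{(0)},w^{(0)})$, and for $n\ge1$,
\[
(\bar m^{(n)},\bar w^{(n)})=(1-\gamma_{n-1})(\bar m^{(n-1)},\bar w^{(n-1)})+\gamma_{n-1}(m^{(n)},w^{(n)}).
\]
\item[\textbf{(iii)}] \textbf{Averaged policy.} $\hat q^{(n)}=\bar w^{(n)}/\bar m^{(n)}$.
\item[\textbf{(iv)}] \textbf{Evaluation.} $u^{(n)}$ solves \eqref{uq} with $\hat q^{(n)}$ in place of $q$ and $\bar m^{(n)}$ in place of $m_q$.
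\item[\textbf{(v)}] \textbf{Greedy update.} $q^{(n+1)}=\argmax_{|a|\le R}\{a\cdot\nabla u^{(n)}-L(x,a)\}$.
\end{itemize}

\begin{theorem}\label{thm:2}
Assume (A1)--(A3), \eqref{rates} and $R\ge R_*$. For every $q^{(0)}\in\cK$, conclusions (a)--(c) of Theorem~\ref{thm:1} hold for \textbf{SPI2}, with $\hat q^{(n)}$ in place of $\bar q^{(n)}$.
\end{theorem}
\begin{proof}
Put $\pi_n=\hat q^{(n)}$. Averaging preserves the bounds $1/C\le m\le C$ and $|w|\le Rm$, as well as the linear equation $\partial_tm-\sigma\Delta m=\dv w$ with initial value $m_0$. Hence
\[
\pi_n\in\cK,\qquad\bar m^{(n)}=m_{\pi_n},\qquad u^{(n)}=u_{\pi_n},\qquad q^{(n+1)}=B(\pi_n),
\]
and (a) follows from Lemma~\ref{lem:linear}. Step (ii) gives
\[
\pi_{n+1}=\frac{(1-\gamma_n)\bar m^{(n)}\pi_n+\gamma_nm^{(n+1)}B(\pi_n)}{(1-\gamma_n)\bar m^{(n)}+\gamma_nm^{(n+1)}} .
\]
This is \eqref{scheme} with
\[
\theta_n=\gamma_n\frac{m^{(n+1)}}{\bar m^{(n+1)}}\in(0,1],\qquad\gamma_n/C\le\theta_n\le C\gamma_n .
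\]

The families $\{m^{(n)}\}$ and $\{q^{(n)}\}$ are bounded and equicontinuous. The same is then true of the products $w^{(n)}$, of the averages $\bar m^{(n)},\bar w^{(n)}$ and, since $\bar m^{(n)}\ge1/C$, of the quotients $\pi_n$.

Suppose that $\pi_n\to q$ along a subsequence. Then $q=B(q)$ by Proposition~\ref{prop:core}. Since $\|\pi_n-\pi_{n-1}\|\le C\gamma_{n-1}\to0$, we also have $q^{(n)}=B(\pi_{n-1})\to q$ along this subsequence. Therefore
\[
(u^{(n)},m^{(n)})=(u_{\pi_n},m_{q^{(n)}})\to(u_q,m_q)\quad\text{in }\cC^{0,1}(Q)\times\cC^0(Q).
\]
Parts (b) and (c) now follow from Lemmas~\ref{lem:fixed} and~\ref{lem:unique}, as in Theorem~\ref{thm:1}.
\end{proof}

\begin{remark}\label{rem:compare}
Our treatment differs from \cite[Lemma 3.3]{TS} on two technical points. First, that proof identifies $q^{(n+1)}$ with $H_p(x,\nabla u^{(n)})$, although the bound it obtains on $\nabla u^{(n)}$ depends on $R$. We allow the constraint to be active at any stage and remove it only in the limit. Second, that proof derives classical regularity of the density from H\"older continuity of $\dv H_p(x,\nabla u^{(n)})$, which $H\in\cC^2$ alone does not provide. This is why the last sentence of Lemma~\ref{lem:fixed} asks for a little more on $H$. No other statement uses that condition.
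\end{remark}

\appendix
\section{Linear parabolic estimates}

Let $P_t=e^{\sigma t\Delta}$ be the heat semigroup on $\T^d$, and consider
\begin{equation}\label{linear}
\partial_tV-\sigma\Delta V+b\cdot\nabla V+cV=h\quad\text{in }Q,\qquad V(0)=\phi .
\end{equation}
In the next proposition, (a) comes from differentiating the Gaussian kernel. Parts (b) and (c) are the periodic versions of \cite[Chapter IV, Theorems 9.1 and 5.1]{LSU}, combined in (b) with the embedding \cite[Chapter II, Lemma 3.3]{LSU} for $r>(d+2)/(1-\alpha)$.

\begin{proposition}\label{prop:classical}
\leavevmode
\begin{itemize}
\item[(a)] $\|\nabla P_t\phi\|\le Ct^{-1/2}\|\phi\|$ for $t>0$.
\item[(b)] If $b,c,h$ are continuous and $\phi\in\cC^2(\T^d)$, then \eqref{linear} has a unique solution in $W^{1,2}_r(Q)$ for every $r\in(d+2,\infty)$. It satisfies
\[
\|V\|_\alpha+\|\nabla V\|_\alpha\le C\big(\|h\|+\|\phi\|_{\cC^2}\big),
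\]
where $C$ depends on $b,c$ only through upper bounds for $\|b\|$ and $\|c\|$.
\item[(c)] If moreover $b,c,h\in\cC^{\delta/2,\delta}(Q)$ and $\phi\in\cC^{2+\delta}(\T^d)$ with $\delta\in(0,1)$, then $V\in\cC^{1+\delta/2,2+\delta}(Q)$.
\end{itemize}
\end{proposition}

The bounds below for the FPK equation are known. In particular, the lower bound follows from Aronson's estimates \cite{Aro}. We give a direct proof, in which the solutions with drifts $q$ and $-q$ are multiplied so that $\dv q$ cancels.

\begin{proposition}\label{prop:FPK}
For $q\in\cK$, problem \eqref{mq} has a unique continuous weak solution $m_q$, and $m_q(t)$ has mass one. For $q,q'\in\cK$,
\[
\|m_q\|_\alpha\le C,\qquad\|m_q-m_{q'}\|\le C\|q-q'\|,\qquad m_q\ge1/C .
\]
\end{proposition}
\begin{proof}
Let $Sh(t)=\int_0^tP_{t-s}h(s)\,ds$. For $w\in\cC^0(Q;\R^d)$ and $\phi\in\cC^2(\T^d)$, a continuous function $\mu$ is a weak solution of
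\[
\partial_t\mu-\sigma\Delta\mu-\dv(\mu q)=\dv w,\qquad\mu(0)=\phi,
\]
if and only if it satisfies Duhamel's formula
\begin{equation}\label{duhamel}
\mu=P_t\phi+\dv S(\mu q+w).
\end{equation}
By Proposition~\ref{prop:classical}(b), the operator $\mu\mapsto\dv S(\mu q)$ maps $\cC^0(Q)$ to itself. By part (a), its norm with respect to $\sup_Qe^{-\lambda t}|\mu|$ is at most $CR\int_0^\infty s^{-1/2}e^{-\lambda s}\,ds$, which is below $1/2$ for large $\lambda$. So \eqref{duhamel} has a unique solution, and $\|\mu\|\le C(\|w\|+\|\phi\|_{\cC^2})$. Applying (b) to the right side of \eqref{duhamel} gives the same bound for $\|\mu\|_\alpha$.

The choice $(\phi,w)=(m_0,0)$ gives $m_q$ and the first estimate, and integrating \eqref{duhamel} over $\T^d$ gives the mass. The choice $(\phi,w)=(0,m_{q'}(q-q'))$ gives the second estimate.

By the second estimate and density, it suffices to prove the lower bound for smooth $q\in\cK$. In that case $m_q$ and $m_{-q}$ are classical solutions, and they are positive by the maximum principle. The functions $z_\pm=\log m_{\pm q}$ satisfy
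\[
\partial_tz_\pm-\sigma\Delta z_\pm=\sigma|\nabla z_\pm|^2\pm q\cdot\nabla z_\pm\pm\dv q\ge-\frac{R^2}{4\sigma}\pm\dv q .
\]
Adding the two inequalities and applying the maximum principle to $z_++z_-$, we obtain
\[
m_q\,m_{-q}\ge\vartheta^2e^{-R^2T/(2\sigma)} .
\]
Since $m_{-q}\le C$, this gives $m_q\ge1/C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIS} Ya.~I. Alber, A.~N. Iusem and M.~V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, \emph{Math. Programming} 81 (1998), 23--35.

\bibitem{Aro} D.~G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{Bot} L. Bottou, Online learning and stochastic approximations, in \emph{On-line Learning in Neural Networks}, Cambridge University Press, 1998.

\bibitem{CCG} S. Cacace, F. Camilli and A. Goffi, A policy iteration method for mean field games, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), Paper No. 85.

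\bibitem{CLT} F. Camilli, M. Lauri\`ere and Q. Tang, Learning equilibria in Cournot mean field games of controls, arXiv:2405.01812.

\bibitem{CH} P. Cardaliaguet and S. Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 569--591.

\bibitem{FS} W.~H. Fleming and H.~M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{HMC} M. Huang, R.~P. Malham\'e and P.~E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.

\bibitem{KL} S. Kakade and J. Langford, Approximately optimal approximate reinforcement learning, \emph{Proc. 19th International Conference on Machine Learning} (2002), 267--274.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

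\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{LP} P. Lavigne and L. Pfeiffer, Generalized conditional gradient and learning in potential mean field games, \emph{Appl. Math. Optim.} 88 (2023); arXiv:2209.12772.

\bibitem{Mey} C. Meynard, Learning controls in mean field games: the fictitious play and related gradient descent, arXiv:2610.06292.

\bibitem{MS} D. Monderer and L.~S. Shapley, Fictitious play property for games with identical interests, \emph{J. Econom. Theory} 68 (1996), 258--265.

\bibitem{Put} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}, Wiley, 1994.

\bibitem{TS} Q. Tang and J. Song, Learning optimal policies in potential mean field games: smoothed policy iteration algorithms, \emph{SIAM J. Control Optim.} 62 (2024); arXiv:2212.04791. Statement numbers and comments refer to the arXiv version.

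\end{thebibliography}
\end{document}
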